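\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\GD}{\nabla^\sharp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Rubinstein distances between Poisson measures]{Rubinstein distances between Poisson measures: matching lower bounds when one intensity is log-concave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G55, 49Q22, 60H07, 60E15}
\keywords{Configuration space, Poisson measure, Rubinstein distance, time change, Orlicz--Wasserstein distance, Lipschitz truncation}

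\begin{abstract}
We equip the configuration space over $\R^k$ with the $\ell^2$ matching distance and estimate from below the Rubinstein distance between two Poisson measures. When one intensity has a log-concave density and the other is arbitrary, this distance is equivalent to an Orlicz--Wasserstein distance between the intensities. The constants depend neither on the dimension nor on the total mass, which may be infinite. When one intensity is the Lebesgue measure, the Rubinstein distance is finite exactly when the quadratic Wasserstein distance between the intensities is, and for fixed $k$ their ratio tends to one as they become large. It follows that the time-change bound of Decreusefond, Joulin and Savy for Poisson processes on the half-line is asymptotically exact. An example shows that the equivalence fails for general intensities.
\end{abstract}

\maketitle

\section{Introduction}

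Let $\Gamma$ be the configuration space over $\Lambda=\R^k$, and write $\mu_\sigma$ for the Poisson measure of intensity $\sigma$. The Wasserstein distance $\rho_2(\omega,\eta)$ between two configurations is the smallest $\ell^2$ norm of the displacements in a perfect matching of their points. We are concerned with the associated Rubinstein distance between two Poisson measures,
\[
\T(\sigma,\tau):=\T_{\rho_2}(\mu_\sigma,\mu_\tau)=\inf\{\E\,\rho_2(\omega,\eta):\ \omega\sim\mu_\sigma,\ \eta\sim\mu_\tau\}.
\]
Decreusefond, Joulin and Savy \cite{DJS} estimated such distances from above by a time change. For the Lebesgue measure $\lambda_+$ on the half-line and suitable functions $U$, their Proposition~4.4 reads
\begin{equation}\label{eq:DJS}
\T(\lambda_+,(1+U')\lambda_+)\le\|U\|_{L^2}.
\end{equation}
The proof makes two concessions. Each point is moved regardless of the others, and the first moment of $\rho_2$ is bounded by the second. Our purpose is to find out how much is lost. In other words, can one do better by moving the points collectively?

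For the second moment of $\rho_2$ one cannot. The mean of a random matching is a transport plan between the intensities, so that $\inf\E\rho_2^2=W_2(\sigma,\tau)^2$, where $W_2$ is the usual quadratic Wasserstein distance; see Decreusefond \cite{D} for finite intensities. For the first moment this argument breaks down, because the square root favours couplings which rarely act but then move many points at once. Duality offers no immediate substitute, since a nontrivial linear statistic is never $\rho_2$-Lipschitz. The later literature provides upper bounds \cite{MSWW,DST,GHP}, or treats the quadratic and other transport geometries \cite{EH,DHS}. We have found in it neither a matching lower bound on $\T$ nor a criterion for its finiteness.

We give two answers. Let $\Phi(r)=r^2/2$ for $r\le1$ and $\Phi(r)=r-1/2$ for $r\ge1$, and let $W_\Phi$ be the corresponding Orlicz--Wasserstein distance. If $\sigma$ has a log-concave density, of finite or infinite mass, then for every Radon measure $\tau$,
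\begin{equation}\label{eq:intro1}
c\,W_\Phi(\sigma,\tau)\le\T(\sigma,\tau)\le3\,W_\Phi(\sigma,\tau),
\end{equation}
with a universal constant $c>0$. The upper bound is obtained by moving the points independently, so collective motion gains at most a constant factor. If $\sigma$ is the Lebesgue measure $\lambda$ on $\R^k$, then $\T(\lambda,\tau)$ is finite if and only if $W=W_2(\lambda,\tau)$ is, and in that case
\begin{equation}\label{eq:intro2}
W-C_kW^{23/24}\le\T(\lambda,\tau)\le W.
\end{equation}
No regularity of $\tau$ is required. Some assumption on $\sigma$ is necessary: for a periodic density on the half-line, $\T$ can be finite while $W_\Phi$ is infinite.

Both proofs turn a linear statistic into a Lipschitz functional by modifying it on an unlikely event. For \eqref{eq:intro1} we use Haj\l asz's pointwise description of Sobolev functions \cite{H}, in the dimension-free form due to Ambrosio, Bru\`e and Trevisan \cite{ABT}. The two gradients of \cite{DJS} then work together: the discrete one expresses the error caused by the modification, and the Rademacher property of the differential one shows that this error can be absorbed. Truncating, projecting on the first chaos and absorbing is a scheme familiar from proofs of Khintchine inequalities, see for instance \cite{HM}. For \eqref{eq:intro2} we need an almost optimal Lipschitz constant, which we combine with the convexity of the Brenier potential.

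Section~\ref{sec:prel} collects the tools. The two main results, Theorems~\ref{thm:main} and~\ref{thm:leb}, are proved in Section~\ref{sec:lower}. Section~\ref{sec:appl} applies them to the half-line and to bounded or local perturbations of the intensity, and ends with the counterexample.

\section{Preliminaries}\label{sec:prel}

Intensities are positive Radon measures on $\Lambda=\R^k$. Configurations are integer-valued Radon measures, so multiple points are allowed, and $\Gamma$ carries the vague topology. We write $m(f)=\int f\dd m$, and $\E_\sigma$ for the expectation under $\mu_\sigma$. The letters $c,C$ denote positive universal constants, while $c_k,C_k$ may depend on the dimension.

Our reference on Poisson processes is \cite{LP}. Under $\mu_\sigma$, the $j$-th cumulant of $\omega(f)$ is $\sigma(f^j)$. If $q\ge0$ and $q-1\in L^2(\sigma)$, then $\mu_{q\sigma}\ll\mu_\sigma$ and
\begin{equation}\label{eq:chi}
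\E_\sigma\Big(\frac{\mathrm d\mu_{q\sigma}}{\mathrm d\mu_\sigma}-1\Big)^2=\exp\Big(\int(q-1)^2\dd\sigma\Big)-1 .
\end{equation}

\subsection{Distances between configurations and between intensities}

Let $\Sigma(\sigma,\tau)$ be the set of positive measures on $\Lambda^2$ with marginals $\sigma$ and $\tau$. A matching of $\omega$ and $\eta$ is an integer-valued $\beta\in\Sigma(\omega,\eta)$, and its length is $(\int|x-y|^2\dd\beta)^{1/2}$. The infimum $\rho_2(\omega,\eta)$ of these lengths is lower semi-continuous, and attained when finite \cite[Lemma~4.1]{RS}. Hence the infimum defining $\T(\sigma,\tau)$ is attained. When it is finite, measurable selection yields a random matching with marginals of laws $\mu_\sigma,\mu_\tau$ and with expected length $\T(\sigma,\tau)$.

Between intensities we use
\begin{align*}
W_2(\sigma,\tau)^2&=\inf_{\pi\in\Sigma(\sigma,\tau)}\int|x-y|^2\dd\pi,\\
W_\Phi(\sigma,\tau)&=\inf\Big\{a>0:\ \int\Phi(|x-y|/a)\dd\pi\le1\text{ for some }\pi\in\Sigma(\sigma,\tau)\Big\},
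\end{align*}
with $\inf\emptyset=+\infty$; see \cite{Stu} for distances of the second kind. By gluing, $\T$, $W_2$ and $W_\Phi$ satisfy the triangle inequality. Clearly $W_\Phi\le W_2$.

\begin{lemma}\label{lem:upper}
For all intensities, $\T\le W_2$ and $\T\le3W_\Phi$.
\end{lemma}

\begin{proof}
A Poisson process of intensity $\pi\in\Sigma(\sigma,\tau)$ is a matching whose marginals have laws $\mu_\sigma$ and $\mu_\tau$. Put $r=|x-y|$. The length $Z$ of this matching satisfies $\E Z^2=\int r^2\dd\pi$, whence the first bound. Suppose that $\int\Phi(r/a)\dd\pi\le1$, and let $s$ be the contribution of $\{r\le a\}$ to this integral. Then
\[
\E Z\le\Big(\int_{r\le a}r^2\dd\pi\Big)^{1/2}+\int_{r>a}r\dd\pi\le a\sqrt{2s}+2a(1-s)\le3a.\qedhere
\]
\end{proof}

We need Kantorovich duality for measures of infinite mass.

\begin{lemma}\label{lem:dual}
Let $\kappa(x,y)$ be $|x-y|^2/2$ or $\Phi(|x-y|/a)$. Then
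\[
\inf_{\pi\in\Sigma(\sigma,\tau)}\pi(\kappa)=\sup\{\tau(\psi)-\sigma(\phi):\ \phi,\psi\in C_c(\Lambda),\ \psi(y)-\phi(x)\le\kappa(x,y)\},
\]
and the infimum is attained when finite.
\end{lemma}

\begin{proof}
Let $\sigma_n\to\sigma$ and $\tau_n\to\tau$ vaguely, and let $\pi_n\in\Sigma(\sigma_n,\tau_n)$ have bounded costs. The sequence $(\pi_n)$ is vaguely precompact, and $\sup_n\pi_n(|x-y|>R)\to0$ as $R\to\infty$. Its limit points therefore lie in $\Sigma(\sigma,\tau)$. This gives attainment and the lower semi-continuity of the infimum in $(\sigma,\tau)$, the vague topology being metrizable on the closed cone of positive measures.

Extended by $+\infty$ outside this cone, the infimum is convex and positively homogeneous. By the Hahn--Banach theorem it is the supremum of its minorants $(\sigma,\tau)\mapsto\tau(\psi)-\sigma(\phi)$ with $\phi,\psi\in C_c(\Lambda)$. Testing on Dirac masses identifies these minorants with the pairs in the statement.
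\end{proof}

For $\sigma\ll\lambda$ and a Lipschitz function $\phi$, set
\[
[\phi]=\max\{\|\nabla\phi\|_\infty,\|\nabla\phi\|_{L^2(\sigma)}\},
\]
where $\|\nabla\phi\|_\infty$ is the Lipschitz constant on the whole of $\Lambda$. Define
\[
N_\sigma(\tau)=\sup\{(\tau-\sigma)(\phi):\ \phi\text{ compactly supported},\ [\phi]\le1\}.
\]
The next lemma adapts Peyre's comparison of $W_2$ with the $\dot H^{-1}$ norm \cite{P}. We follow the Hamilton--Jacobi proof of Ledoux \cite{L}.

\begin{lemma}\label{lem:peyre}
If $\sigma\ll\lambda$, then $W_\Phi(\sigma,\tau)\le2N_\sigma(\tau)$ for every $\tau$.
\end{lemma}

\begin{proof}
Let $a>2N$, where $N=N_\sigma(\tau)$, and let $(\phi,\psi)$ be admissible in Lemma~\ref{lem:dual} for the cost $\Phi(|x-y|/a)$. For $0<t\le1$ put
\[
u_0(z)=\inf_x\Big\{\phi(x)+\frac{|x-z|}a\Big\},\qquad u_t(y)=\inf_z\Big\{u_0(z)+\frac{|z-y|^2}{2a^2t}\Big\}.
\]
Then $u_0\le\phi$, and $u_1\ge\psi$ because $\Phi(r+r')\le r+r'^2/2$. The functions $u_t$ are $1/a$-Lipschitz and vanish outside a fixed compact set. They are Lipschitz and nonincreasing in $t$, and $\partial_tu_t=-a^2|\nabla u_t|^2/2$ almost everywhere. Let $m_t=(1-t)^2\sigma+(1-(1-t)^2)\tau$ and $e_t=\|\nabla u_t\|_{L^2(\sigma)}$. As $\tau(u_t)$ is nonincreasing, for almost every $t$,
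\[
\frac{\mathrm d}{\mathrm dt}m_t(u_t)\le2(1-t)N\Big(\frac1a+e_t\Big)-\frac{(1-t)^2a^2e_t^2}2\le\frac{2(1-t)N}a+\frac{2N^2}{a^2}.
\]
Thus $\tau(\psi)-\sigma(\phi)\le N/a+2N^2/a^2\le1$, and Lemma~\ref{lem:dual} gives $W_\Phi\le a$.
\end{proof}

\subsection{Gradients and Lipschitz functionals}

The discrete gradient is $\GD_xF(\omega)=F(\omega+\delta_x)-F(\omega)$. Suppose that $\sigma$ and $\tau$ agree outside a compact set, and let $\tau_s=(1-s)\sigma+s\tau$. For bounded measurable $F$, the perturbation formula \cite[Chapter~19]{LP} states that
\begin{equation}\label{eq:russo}
\E_\tau F-\E_\sigma F=\int_0^1\!\!\int\E_{\tau_s}[\GD_xF]\dd(\tau-\sigma)(x)\dd s.
\end{equation}
The differential gradient enters through the following form of the Rademacher property of \cite{RS}. Lipschitz constants of functionals always refer to $\rho_2$.

\begin{lemma}\label{lem:rad}
Let $\sigma\ll\lambda$ and $\tau\ge\sigma$. If $F$ is Borel and $K$-Lipschitz, then
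\[
\E_\tau\int|\nabla_xF(\omega+\delta_x)|^2\dd\sigma(x)\le K^2 .
\]
\end{lemma}

\begin{proof}
Fix a compact set $D$. Write $\omega$ as the sum of a Poisson process of intensity $\one_D\sigma$ and an independent configuration $\zeta$. The function $f_n(x_1,\dots,x_n)=F(\zeta+\sum_i\delta_{x_i})$ is symmetric and $K$-Lipschitz on $\R^{kn}$. Given $\zeta$, the expectation of the integral over $D$ is therefore
\[
\sum_{n\ge1}\frac{e^{-\sigma(D)}}{(n-1)!}\int_{D^n}|\nabla_{x_n}f_n|^2\dd\sigma^{\otimes n}
=\sum_{n\ge1}\frac{e^{-\sigma(D)}}{n!}\int_{D^n}|\nabla f_n|^2\dd\sigma^{\otimes n}\le K^2 .
\]
Now let $D$ increase to $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $G\subset\Gamma$ be closed and let $F$ be continuous. Assume that, on $G$, the function $F$ is $K$-Lipschitz and $|F|\le b$, where $K,b>0$. Then $F|_G$ has a Borel $K$-Lipschitz extension $\widetilde F$ to $\Gamma$ with $|\widetilde F|\le b$.
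\end{lemma}

\begin{proof}
Take $\widetilde F=b\wedge\inf_{\eta\in G}\{F(\eta)+K\rho_2(\cdot,\eta)\}$. Only measurability needs an argument. If $\omega_n\to\omega$ and $\rho_2(\omega_n,\eta_n)\le R$, then $\eta_n(|x|\le r)\le\omega_n(|x|\le r+R)$ for all $r$, so $(\eta_n)$ is precompact. Hence $\widetilde F$ inherits the lower semi-continuity of $\rho_2$.
\end{proof}

The geometry of the reference intensity is summarized by one number.

\begin{definition}
Let $\sigma\ll\lambda$. The Haj\l asz constant $A(\sigma)$ is the infimum of the numbers $A$ with the following property. For every compactly supported $\phi$ with $[\phi]\le1$, there is a Borel function $g:\Lambda\to[0,1]$ such that $\|g\|_{L^2(\sigma)}\le A$ and
\begin{equation}\label{eq:haj}
|\phi(x)-\phi(y)|\le|x-y|\,(g(x)+g(y)),\qquad x,y\in\Lambda.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:haj}
One always has $A(\sigma)\le\frac12\sqrt{\sigma(\Lambda)}$. If $\sigma$ has a log-concave density, then $A(\sigma)\le C$.
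\end{lemma}

\begin{proof}
For the first claim take $g=1/2$. For the second we use \cite[Theorem~4.1]{ABT} together with the maximal inequality \cite[Theorem~2.2]{ABT}. They show that on an $\mathrm{RCD}(0,\infty)$ space, every $\phi\in W^{1,2}$ satisfies \eqref{eq:haj} outside a negligible set, for some $g\ge0$ with $\|g\|_2\le C\|\nabla\phi\|_2$. The support of $\sigma$, with the Euclidean distance and the measure $\sigma$, is such a space. Since $\phi$ is $1$-Lipschitz, we may replace $g$ by $g\wedge1$ and give it the value $1$ on the negligible set and off the support.
\end{proof}

\section{Lower bounds on the Rubinstein distance}\label{sec:lower}

In this section $\|\cdot\|_2$ is the norm of $L^2(\sigma)$.

\subsection{A lower bound for close intensities}

We say that $\tau$ is close to $\sigma$ if
\begin{equation}\label{eq:close}
\tau=q\sigma+\nu,\qquad q\ge0,\quad\|q-1\|_2\le3,\quad\nu\ge0,\quad\nu(\Lambda)\le4.
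\end{equation}
In that case, for every Borel function $u$,
\begin{equation}\label{eq:34}
\int|u|\dd|\tau-\sigma|\le3\|u\|_2+4\sup|u|.
\end{equation}

\begin{proposition}\label{prop:lin}
Let $\sigma\ll\lambda$ with $B:=1+A(\sigma)<\infty$. If $\tau$ is close to $\sigma$, then
\[
N_\sigma(\tau)\le2^{13}B\,\T(\sigma,\tau).
\]
\end{proposition}

\begin{proof}
Assume until Step~4 that $\tau=\sigma$ outside a compact set. Fix $\ell>0$, let $\T_\ell$ be defined like $\T$ with $\rho_2\wedge\ell$ in place of $\rho_2$, and set
\[
[\phi]_\ell=\max\{[\phi],\ \ell^{-1}\sup|\phi|,\ \ell^{-1}\|\phi\|_2\}.
\]
Let $N_\ell$ be the supremum of $(\tau-\sigma)(\phi)$ over compactly supported $\phi$ with $[\phi]_\ell\le1$. By \eqref{eq:34}, $N_\ell\le7\ell<\infty$. Multiplying by slowly varying cut-off functions, we see that
\begin{equation}\label{eq:cut}
(\tau-\sigma)(r)\le N_\ell\,[r]_\ell\quad\text{for every Lipschitz $r$ with }[r]_\ell<\infty.
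\end{equation}

\emph{Step 1: truncation.} Let $\phi$ be compactly supported with $[\phi]_\ell\le1$. Choose $g:\Lambda\to[0,1]$ satisfying \eqref{eq:haj} and $\|g\|_2<B$. By the Vitali--Carath\'eodory theorem we may take $g$ lower semi-continuous. Put $L=2^{11}B$, $F(\omega)=\omega(\phi)-\sigma(\phi)$, and
\begin{align*}
G&=\{\omega(g^2)\le L^2\}\cap\{|F|\le L\ell\},\\
\mathcal E&=\{\omega(g^2)>L^2-1\}\cup\{|F|>(L-1)\ell\}.
\end{align*}
The set $G$ is closed. Summing \eqref{eq:haj} along a matching gives
\[
|F(\omega)-F(\eta)|\le\rho_2(\omega,\eta)\big(\omega(g^2)^{1/2}+\eta(g^2)^{1/2}\big),
\]
so $F$ is $2L$-Lipschitz on $G$. Lemma~\ref{lem:ext} provides a $2L$-Lipschitz extension $\widetilde F$ bounded by $L\ell$. It is then also $2L$-Lipschitz for $\rho_2\wedge\ell$.

Let $H=F-\widetilde F$. If $\omega\notin\mathcal E$, then $\omega$ and all the configurations $\omega+\delta_x$ lie in $G$. Thus $H$ and $\GD_xH$ vanish outside $\mathcal E$, for every $x$. Set
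\[
r_s(x)=\E_{\tau_s}[\one_{\mathcal E}\GD_xH]=\phi(x)-\E_{\tau_s}[\GD_x\widetilde F].
\]
Formula \eqref{eq:russo}, applied to $\widetilde F$, yields
\begin{equation}\label{eq:split}
(\tau-\sigma)(\phi)\le2L\,\T_\ell(\sigma,\tau)+\int_0^1(\tau-\sigma)(r_s)\dd s.
\end{equation}

\emph{Step 2: the event $\mathcal E$ is unlikely.} Fix $s\in[0,1)$ and work under $\mu_{\tau_s}$. By \eqref{eq:34}, the mean and the variance of $\omega(g^2)$ are at most $B^2+3B+4\le8B^2$. Likewise $\tau_s(\phi^2/\ell^2)\le8$, and the mean of $F/\ell$ has modulus at most $7$. The fourth central moment of $F/\ell$ is at most $8+3\cdot8^2\le4^4$, so $\E_{\tau_s}(F/\ell)^4\le11^4$. Consequently
\[
p:=\mu_{\tau_s}(\mathcal E)\le\frac{8B^2}{(L^2-9B^2)^2}+\frac{11^4}{(L-1)^4}\le\frac{13^4B^2}{L^4}.
\]
In particular $L\sqrt p\le169\cdot2^{-11}$ and $p^{1/4}\le13\cdot2^{-11}$.

\emph{Step 3: absorption of the error.} The function $x\mapsto\GD_xH$ is $3L$-Lipschitz and bounded by $3L\ell$. Therefore
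\[
\|\nabla r_s\|_\infty\le3Lp,\qquad\ell^{-1}\sup|r_s|\le3Lp.
\]
For almost every $x$ we have $\nabla r_s(x)=\E_{\tau_s}[\one_{\mathcal E}(\nabla\phi(x)-\nabla_x\widetilde F(\omega+\delta_x))]$. Since $\tau_s\ge(1-s)\sigma$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:rad} give
\[
\|\nabla r_s\|_2\le\sqrt p\,\Big(1+\frac{2L}{\sqrt{1-s}}\Big)\le\frac{3L\sqrt p}{\sqrt{1-s}}.
\]
For bounded $u$ with compact support, the Mecke formula shows that $\tau_s(ur_s)=\E_{\tau_s}[H\,(\omega(u)-\tau_s(u))]$. Hence $\tau_s(r_s^2)\le\E_{\tau_s}H^2$. As $|H|\le(|F|+L\ell)\one_{\mathcal E}$, we obtain
\[
\ell^{-1}\|r_s\|_2\le\frac{11p^{1/4}+L\sqrt p}{\sqrt{1-s}}.
\]
By Step~2, these four estimates give
\[
[r_s]_\ell\le\frac{507}{2^{11}\sqrt{1-s}}\le\frac1{4\sqrt{1-s}}.
\]
In view of \eqref{eq:cut}, the integral in \eqref{eq:split} is at most $N_\ell/2$. Taking the supremum over $\phi$ and using $N_\ell<\infty$, we find $N_\ell\le4L\,\T_\ell(\sigma,\tau)$.

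\emph{Step 4: the general case.} Let $\tau^{n}$ equal $\tau$ on $\{|x|\le n\}$ and $\sigma$ elsewhere. It is close to $\sigma$. By \eqref{eq:chi}, the total variation distance between $\mu_{\tau^n}$ and $\mu_\tau$ is at most
\[
\nu(|x|>n)+\Big(\exp\int_{|x|>n}(q-1)^2\dd\sigma-1\Big)^{1/2},
\]
which tends to $0$. Thus $\limsup_n\T_\ell(\sigma,\tau^n)\le\T(\sigma,\tau)$ for each $\ell$. Given a compactly supported $\phi$ with $[\phi]\le1$, choose $\ell$ so large that $[\phi]_\ell\le1$. For large $n$,
\[
(\tau-\sigma)(\phi)=(\tau^n-\sigma)(\phi)\le4L\,\T_\ell(\sigma,\tau^n),
\]
and it remains to let $n\to\infty$.
\end{proof}

\subsection{A two-sided estimate}

Any intensity at finite distance from $\sigma$ can be made close to $\sigma$ at an affordable cost. This leads to the first main result.

\begin{theorem}\label{thm:main}
Let $\sigma\ll\lambda$ with $A(\sigma)<\infty$. For every intensity $\tau$,
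\[
\frac{W_\Phi(\sigma,\tau)}{5\cdot10^4\,(1+A(\sigma))}\le\T(\sigma,\tau)\le3\,W_\Phi(\sigma,\tau).
\]
In particular, $\T(\sigma,\tau)$ is finite if and only if some $\pi\in\Sigma(\sigma,\tau)$ integrates $|x-y|\wedge|x-y|^2$. If $\sigma$ has a log-concave density, then \eqref{eq:intro1} holds with a universal constant.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:upper} and~\ref{lem:haj}, only the lower bound has to be proved. Assume that $T=\T(\sigma,\tau)<\infty$, and let $\beta$ be an optimal random matching, with marginals $\omega,\eta$ and length $Z$. The event $\Omega=\{Z\le2T\}$ has probability at least $1/2$. The measure $\pi=\E[\beta\,|\,\Omega]$ satisfies
\[
\int|x-y|^2\dd\pi=\E[Z^2|\Omega]\le2T\,\E[Z|\Omega]\le2T^2 .
\]
Its marginals are $p_1\sigma$ and $p_2\tau$ with $0\le p_1,p_2\le2$. For bounded $u$ with compact support,
\[
\int u\,(p_1-1)\dd\sigma=\frac{\operatorname{Cov}(\omega(u),\one_\Omega)}{\PP(\Omega)}\le\|u\|_2.
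\]
So $\sigma((p_1-1)^2)\le1$, and similarly $\tau((p_2-1)^2)\le1$.

Let $w=\one_{\{p_2\ge1/2\}}/p_2$ and $\nu=\one_{\{p_2<1/2\}}\tau$, so that $w\le2$ and $\nu(\Lambda)\le4$. The measure $w(y)\pi$ has second marginal $\tau-\nu$. Write its first marginal as $q\sigma$. Since $(w-1)^2p_2\le2(p_2-1)^2$, we have
\[
\int u\,(q-p_1)\dd\sigma=\int u(x)(w(y)-1)\dd\pi
\le\sigma(u^2p_1)^{1/2}\,\tau((w-1)^2p_2)^{1/2}\le2\|u\|_2 .
\]
Therefore $\|q-1\|_2\le3$, and $\tau'=q\sigma+\nu$ satisfies \eqref{eq:close}.

Transporting along $w(y)\pi$ and leaving $\nu$ in place shows that $W_2(\tau',\tau)\le2T$. Hence $\T(\sigma,\tau')\le3T$ by Lemma~\ref{lem:upper}. Lemma~\ref{lem:peyre} and Proposition~\ref{prop:lin} now give
\[
W_\Phi(\sigma,\tau)\le2N_\sigma(\tau')+2T\le\big(3\cdot2^{14}(1+A(\sigma))+2\big)T,
\]
which implies the claim.
\end{proof}

\subsection{The asymptotically exact bound in the homogeneous case}

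For the Lebesgue measure, the constant factor disappears at large distances. Two lemmas are needed. The first is a standard $L^\infty$ estimate, in the spirit of \cite{BJR}.

\begin{lemma}\label{lem:semi}
If $u:\R^k\to\R$ and $u+|x|^2$ is convex, then $\|\nabla u\|_\infty^{k+2}\le C_k\int|\nabla u|^2\dd\lambda$.
\end{lemma}

\begin{proof}
Let $p=\nabla u(x)$. For almost every $z$ we have $(\nabla u(x+z)-p)\cdot z\ge-2|z|^2$. Hence $|\nabla u(x+z)|\ge|p|/4$ almost everywhere on the set $\{|z|\le|p|/8,\ z\cdot p\ge|z||p|/2\}$, whose volume is $c_k|p|^k$.
\end{proof}

The second improves the truncation in Proposition~\ref{prop:lin}. It borrows from \cite{ABT} the idea of running a heat semi-group for a time proportional to the squared distance. Write $f_r$ for the convolution of $f$ with the centered Gaussian law of covariance $r^2\mathrm{Id}$. In operator norm,
\begin{equation}\label{eq:hess}
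\|\nabla^2f_r\|_\infty\le\|\nabla f\|_\infty/r .
\end{equation}

\begin{lemma}\label{lem:lusin}
Let $\sigma$ be a positive multiple of $\lambda$ and $0<\eps<1$. Let $f\in C_c^\infty(\Lambda)$ satisfy $\|\nabla f\|_2\le1$ and $\|\nabla f\|_\infty\le\eps^3$. Then there is a bounded Borel $(1+5\eps)$-Lipschitz functional $\widetilde F$ such that $\mu_\sigma(\widetilde F(\omega)\ne\omega(f))\le C\eps^2$.
\end{lemma}

\begin{proof}
In this proof $r$ ranges over $2^{\mathbb Z}$. Let $h=|\nabla f|^2$, so that $\sigma(h)\le1$, $\|h\|_2\le\eps^3$ and $|\nabla f_r|^2\le h_r$. Independent Brownian motions of the points define a symmetric Markov semi-group on $L^2(\mu_\sigma)$ \cite{AKR}. At time $r^2$ it maps $\omega(h)$ to $\omega(h_r)$. Stein's maximal theorem \cite[p.~73]{St} says that the maximal operator of such a semi-group is bounded on $L^2$ by a universal constant. Thus
\[
\E_\sigma\sup_r|\omega(h_r)-\sigma(h)|^2\le C\eps^6 .
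\]
Moreover $\sigma(f-f_r)=0$ and $\sum_rr^{-2}(1-e^{-r^2|\xi|^2/2})^2\le C|\xi|^2$. By Plancherel's identity,
\[
\E_\sigma\sum_rr^{-2}\,\omega(f-f_r)^2=\sum_rr^{-2}\|f-f_r\|_2^2\le C .
\]
By Markov's inequality and inner regularity, there is a compact set $G\subset\Gamma$ of measure at least $1-C\eps^2$ on which, for all $r$,
\[
\omega(|f_r|)<\infty,\qquad\omega(|\nabla f_r|^2)\le1+\eps,\qquad|\omega(f-f_r)|\le r/\eps .
\]
Let $\omega,\eta\in G$ be at distance $\rho\in(0,\infty)$, and choose $r\in[\eps^2\rho,2\eps^2\rho]$. Taylor's formula for $f_r$ along an optimal matching, together with \eqref{eq:hess}, gives
\[
|\omega(f)-\eta(f)|\le\frac{2r}\eps+\rho\sqrt{1+\eps}+\frac{\eps^3\rho^2}{2r}\le(1+5\eps)\rho .
\]
Since $\omega(f)$ is bounded on $G$, Lemma~\ref{lem:ext} applies.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:leb}
Let $\tau$ be any intensity on $\R^k$ and let $W=W_2(\lambda,\tau)\in[0,\infty]$. Then
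\begin{equation}\label{eq:leb1}
c_k\min\{W,W^{(2k+2)/(k+2)}\}\le\T(\lambda,\tau)\le W .
\end{equation}
If $W<\infty$, then moreover
\begin{equation}\label{eq:leb2}
\T(\lambda,\tau)\ge W-C_kW^{23/24}.
\end{equation}
\end{theorem}

The exponent in \eqref{eq:leb1} is optimal. Indeed, if $\tau$ is obtained from $\lambda$ by collapsing a small ball of radius $r$ onto its center, then $W^2$ is of order $r^{k+2}$, whereas $\T\le C_kr^{k+1}$. We do not claim that the exponent $23/24$ is optimal.

\begin{proof}[Proof of \eqref{eq:leb1}]
The upper bound is Lemma~\ref{lem:upper}. Let $a>W_\Phi(\lambda,\tau)$, and let $(\phi,\psi)$ be admissible in Lemma~\ref{lem:dual} for the cost $|x-y|^2/2$. The function $u(x)=\sup_y\{\psi(y)-|x-y|^2\}$ has compact support, $u\ge\psi$, and $u+|x|^2$ is convex. If $u$ is differentiable at $x$ and $y$ is a maximizer, then $\nabla u(x)=2(y-x)$, whence
\[
\phi(x)\ge\psi(y)-|x-y|^2/2=u(x)+|\nabla u(x)|^2/8 .
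\]
With $D=\|\nabla u\|_\infty$, we also have for all $x,y$,
\[
\psi(y)-u(x)\le\min\{|x-y|^2,D|x-y|\}\le2(a^2+aD)\,\Phi(|x-y|/a).
\]
Integrating these two inequalities and applying Lemma~\ref{lem:semi}, we get
\[
\tau(\psi)-\lambda(\phi)\le2a^2+2aD-c_kD^{k+2}\le2a^2+C_ka^{(k+2)/(k+1)}.
\]
By Lemma~\ref{lem:dual}, the right-hand side bounds $W^2/2$. We conclude with $W_\Phi(\lambda,\tau)\le C\,\T(\lambda,\tau)$, which is Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:leb2}]
We may assume that $W$ exceeds a large constant depending on $k$. Divide all lengths by $W$. The reference intensity becomes $\sigma=W^k\lambda$ and, keeping the name $\tau$ for the other one, $W_2(\sigma,\tau)=1$. We must show that $T=\T(\sigma,\tau)\ge1-C_kW^{-1/24}$. Constants in $O(\cdot)$ depend only on $k$.

\emph{Step 1: the optimal map.} The restrictions of an optimal plan to balls are optimal between their own marginals, so its support is cyclically monotone. By Rockafellar's theorem (see \cite{V}), $\tau$ is the image of $\sigma$ under $S=\mathrm{Id}+v$, where $v=\nabla\phi$, the function $\phi+|x|^2/2$ is convex, and $\|v\|_2=1$. At each point $x'$ of differentiability, convexity gives
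\begin{equation}\label{eq:conv}
|S(x')-z|^2\ge|v(x')|^2+2\phi(x')-2\phi(z),\qquad z\in\Lambda .
\end{equation}
By Lemma~\ref{lem:semi}, $\|v\|_\infty\le C_kW^{-k/(k+2)}\le C_kW^{-1/3}$. Define $\eps$ by writing the last quantity as $\eps^8/2$. Then $\eps$ is small and of order $W^{-1/24}$.

Choose $f\in C_c^\infty(\Lambda)$ such that
\[
\|\nabla f\|_2\le1,\qquad\|\nabla f\|_\infty\le\eps^8,\qquad\|\nabla f-v\|_2\le\eps^8 .
\]
This is possible because $v$, being curl-free, is an $L^2$ limit of gradients of test functions. After convolution with a fixed narrow mollifier the convergence is also uniform, and one finally multiplies by a constant close to $1$. By the classical maximal function estimate \cite{H}, the function $\phi-f$ satisfies \eqref{eq:haj} for some $g\ge0$ with $\|g\|_2=O(\eps^8)$. Let $\widetilde F$ be associated with $f$ by Lemma~\ref{lem:lusin}.

Put $u=f_{\eps^4}$ and $w=\nabla u$. These functions are integrable, $\sigma(f-u)=0$, and
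\[
\|f-u\|_2\le\eps^4,\qquad\|w\|_2\le1,\qquad\|w\|_\infty\le\eps^8,\qquad\|\nabla w\|_\infty\le\eps^4 .
\]
For $|s|\le3/\eps$, the map $x\mapsto x+sw(x)$ is a diffeomorphism with Jacobian $1+O(\eps^3)$, and $|w(x+sw(x))-w(x)|\le3\eps^3|w(x)|$. Let
\[
b_s(x)=v(x+sw(x))\cdot w(x),\qquad m=\sigma(b_0).
\]
Changing variables in the integral $m$ and using the Cauchy--Schwarz inequality, we find $\sigma(b_s)=m+O(\eps^3)$.

\emph{Step 2: a typical event.} Let $(\omega,\eta)$ be an optimal coupling of $\mu_\sigma$ and $\mu_\tau$. On an extension of the probability space, $\eta$ is the image under $S$ of a configuration $\omega'$ of law $\mu_\sigma$. Put $Z=\rho_2(\omega,\eta)$ and $V=\omega'(|v|^2)^{1/2}$. Then
\[
\E Z=T\le1,\qquad\rho_2(\omega,\omega')\le Z+V.
\]
The functions $|v|^2$, $|w|^2$ and $b_s$ have norm at most $\eps^8$ in $L^2(\sigma)$. By Markov's inequality, the following hold on an event $\Omega$ of probability $1-O(\eps)$:
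\begin{itemize}
\item $Z\le1/\eps$, $\widetilde F(\omega)=\omega(f)$ and $\widetilde F(\omega')=\omega'(f)$;
\item $|\omega(f-u)|+|\omega'(f-u)|\le\eps^2$;
\item the quantities $|V^2-1|$, $\omega(|w|^2)-1$, $|\omega'(b_0)-m|$, $\omega(g^2)^{1/2}$, $\omega'(g^2)^{1/2}$ and $\int_{|s|\le3/\eps}|\omega(b_s)-\sigma(b_s)|\dd s$ are at most $\eps^4$.
\end{itemize}
We also include three almost sure properties in $\Omega$. The functions $u$ and $w$ are summable over $\omega$ and $\omega'$. The function $\phi$ is differentiable at the points of $\omega'$. For each $x\in\omega$, it is differentiable at $x+sw(x)$ for almost every $|s|\le3/\eps$.

\emph{Step 3: a pathwise inequality.} Let $X=\widetilde F(\omega')-\widetilde F(\omega)$. We claim that
\begin{equation}\label{eq:path}
Z\ge1+X-O(\eps)\quad\text{on }\Omega .
\end{equation}
Enumerate $\omega=(x_i)$ and $\omega'=(x_i')$ in such a way that $Z^2=\sum_i|S(x_i')-x_i|^2$. Put
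\[
d_i=x_i'-x_i,\qquad\theta=\sum_iw(x_i)\cdot d_i,\qquad z_i=x_i+\theta w(x_i).
\]
Then $(\sum_i|d_i|^2)^{1/2}\le Z+V\le2/\eps$ and $|\theta|\le3/\eps$. Taylor's formula for $u$ gives
\[
X=\omega'(u)-\omega(u)+O(\eps^2)=\theta+O(\eps^2).
\]
Applying \eqref{eq:haj} to $\phi-f$, and then the definition of $b_s$, we obtain
\begin{align*}
\sum_i(\phi(x_i')-\phi(x_i))&=X+O(\eps^3)=\theta+O(\eps^2),\\
\sum_i(\phi(z_i)-\phi(x_i))&=\int_0^\theta\omega(b_s)\dd s=\theta m+O(\eps^2).
\end{align*}
Both series converge absolutely. Summing \eqref{eq:conv} over the pairs $(x_i',z_i)$ therefore yields
\[
\sum_i|S(x_i')-z_i|^2\ge1+2\theta-2\theta m-O(\eps^2).
\]
On the other hand, $w$ is $\eps^4$-Lipschitz, so
\[
\sum_iv(x_i')\cdot w(x_i)=\omega'(b_0)+O(\eps^3)=m+O(\eps^3).
\]
Expanding the squares,
\begin{align*}
\sum_i|S(x_i')-z_i|^2&=Z^2-2\theta\sum_i(d_i+v(x_i'))\cdot w(x_i)+\theta^2\omega(|w|^2)\\
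&\le Z^2-\theta^2-2\theta m+O(\eps^2).
\end{align*}
The two bounds give $Z^2\ge(1+\theta)^2-O(\eps^2)$, and \eqref{eq:path} follows.

\emph{Step 4: conclusion.} Since $\omega$ and $\omega'$ have the same law, $\E X=0$. Outside $\Omega$ we use $X\le(1+5\eps)(Z+V)$, together with
\[
\E[V\one_{\Omega^c}]\le\PP(\Omega^c)+\E|V^2-1|=O(\eps).
\]
Combining this with \eqref{eq:path} gives $0\le(1+5\eps)T-1+O(\eps)$. Hence $T\ge1-O(\eps)$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Explicit distance estimates}

\noindent\textbf{\textit{The time change on the half-line.}}
Let $\|U\|_\Phi=\inf\{a>0:\int_0^\infty\Phi(|U|/a)\dd t\le1\}$, a norm equivalent to that of $L^1+L^2$. The next statement shows that the condition $U\in L^2$ in \eqref{eq:DJS} is necessary and that the bound is asymptotically exact. It also identifies the right order at all distances.

\begin{proposition}
Let $\tau$ be any intensity on $\R_+$ and let $U(t)=\tau([0,t])-t$. Then
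\[
c\,\|U\|_\Phi\le\T(\lambda_+,\tau)\le3\,\|U\|_\Phi .
\]
The distance is finite if and only if $U\in L^2(\R_+)$, and in that case
\[
\|U\|_{L^2}-C\|U\|_{L^2}^{23/24}\le\T(\lambda_+,\tau)\le\|U\|_{L^2}.
\]
\end{proposition}

\begin{proof}
If $\tau$ has finite mass, all these quantities are infinite. Otherwise the time change $S(x)=\inf\{t\ge0:\tau([0,t])\ge x\}$ maps $\lambda_+$ to $\tau$. Let $\Psi(r)$ be $\Phi(r/a)$ or $r^2$. The cost $\Psi(|x-y|)$ is a mixture, with weight $\Psi''(t-s)\dd s\dd t$ on $\{0\le s<t\}$, of the indicators of $\{x\le s,\,y>t\}$ and $\{y\le s,\,x>t\}$. Any plan gives these sets mass at least $(s-\tau([0,t]))_+$ and $(\tau([0,s])-t)_+$ respectively, with equality for $S$. So $S$ is optimal.

Integrate $\Psi'(|x-y|)$ over the region between the diagonal and the graph of $S$, in both orders. This shows that the cost of $S$ is $\int_0^\infty\Psi(|U|)\dd t$. Hence $W_\Phi(\lambda_+,\tau)=\|U\|_\Phi$ and $W_2(\lambda_+,\tau)=\|U\|_{L^2}$. As $\lambda_+$ has a log-concave density, Theorem~\ref{thm:main} and Lemma~\ref{lem:upper} give the first display and the upper bound in the second.

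Now let $\bar\tau=\one_{\R_-}\lambda+\tau$, and extend $S$ by the identity on $\R_-$. Adding the same independent Poisson process to both configurations shows that $\T(\lambda,\bar\tau)\le\T(\lambda_+,\tau)$. If $W_2(\lambda,\bar\tau)$ is finite, the optimal map is nondecreasing. It is thus of the form $S(\cdot+b)$, and finiteness of the cost forces $b=0$. So $W_2(\lambda,\bar\tau)=\|U\|_{L^2}$ in all cases, and Theorem~\ref{thm:leb} yields the remaining claims.
\end{proof}

\noindent\textbf{\textit{Bounded and local perturbations.}}
In any dimension, the distance is comparable to a norm of $\tau-\sigma$ as long as $\tau$ is not much larger than $\sigma$.

\begin{proposition}
Let $\sigma$ have a log-concave density. Assume that $\tau\le M\sigma+\nu$, where $M\ge1$ and $\nu$ is a positive measure of mass at most $M$. Then
\[
cM^{-1/2}N_\sigma(\tau)\le\T(\sigma,\tau)\le6N_\sigma(\tau).
\]
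In particular, if $h\ge-1$ is integrable and compactly supported, then $\T(\lambda,(1+h)\lambda)$ is finite if and only if $k\ge3$ or $\lambda(h)=0$.
\end{proposition}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:upper} and~\ref{lem:peyre}. Let $\phi$ be compactly supported with $[\phi]\le1$, and let $g$ be given by Lemma~\ref{lem:haj}. Both $\sigma(g^2)$ and $\tau(g^2)$ are at most $D^2$, where $D=C\sqrt M\ge1$. Suppose that $\pi\in\Sigma(\sigma,\tau)$ and $\int\Phi(|x-y|/a)\dd\pi\le1$. We have $rp\le\Phi(r)+p^2/2$ for $0\le p\le1$. Taking $r=|x-y|/a$ and $p=g/D$ gives
\[
(\tau-\sigma)(\phi)\le\int|x-y|\,(g(x)+g(y))\dd\pi\le3aD .
\]
So $N_\sigma(\tau)\le3D\,W_\Phi(\sigma,\tau)$, and Theorem~\ref{thm:main} applies.

For the last claim, $\lambda(h\phi)-\phi(0)\lambda(h)$ is bounded uniformly over $[\phi]\le1$. If $k\ge3$, the Sobolev inequality and the Lipschitz bound show that $\phi(0)$ is uniformly bounded too. If $k\le2$, linear or logarithmic cut-off functions have $\phi(0)=1$ and $[\phi]$ arbitrarily small.
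\end{proof}

For comparison, the Rubinstein distance built on total variation is at most $\lambda(|h|)$ in every dimension \cite[Proposition~4.1]{DJS}.

\subsection{An intensity with gaps}

We finally show that the linear dependence on $A(\sigma)$ in Theorem~\ref{thm:main} is optimal, and that the finiteness criterion does not hold for all $\sigma$. Let $I_j=[2j,2j+1]$.

\begin{proposition}
Let $n\ge4$ be even and let $\sigma$ be the Lebesgue measure on $I_0\cup\dots\cup I_{n-1}$. Then $1+A(\sigma)\le\sqrt n$, and there is $\tau$ with
\[
W_\Phi(\sigma,\tau)\ge1,\qquad\T(\sigma,\tau)\le15/\sqrt n .
\]
If $\sigma$ is the Lebesgue measure on $\bigcup_{j\ge0}I_j$, there is $\tau$ with $W_\Phi(\sigma,\tau)=\infty$ and $\T(\sigma,\tau)\le15$.
\end{proposition}

\begin{proof}
The bound on $A(\sigma)$ follows from Lemma~\ref{lem:haj}. Let $\tau$ have density $1-8/n^2$ on the first $n/2$ intervals and $1+8/n^2$ on the others. The function $\phi$ equal to $j$ on $I_j$ satisfies $(\tau-\sigma)(\phi)=2$. On the support of $\sigma$ it also satisfies $|\phi(x)-\phi(y)|\le|x-y|\one_{\{|x-y|\ge1\}}$. Hence, for every plan $\pi$,
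\begin{equation}\label{eq:gap}
\int_{|x-y|\ge1}|x-y|\dd\pi\ge2 .
\end{equation}
Since $\Phi(r/a)\ge r/(2a)$ for $a<1\le r$, we get $W_\Phi\ge1$.

The number $N$ of points has the same law under $\mu_\sigma$ and $\mu_\tau$. Leave the common part of these two measures in place, and couple the remainders while preserving $N$. Let $\zeta_N=\{2ni/(N+1):1\le i\le N\}$ and $L=\mathrm d\mu_\tau/\mathrm d\mu_\sigma$. The triangle inequality through $\zeta_N$ gives
\[
\T(\sigma,\tau)\le\E_\sigma\big[|L-1|\,\rho_2(\omega,\zeta_N)\big].
\]
By \eqref{eq:chi}, $\E_\sigma(L-1)^2=e^{64/n^3}-1\le128/n^3$. Given $N$, the points of $\omega$ can be realized within distance $1$ of $2nY_1,\dots,2nY_N$, where the $Y_i$ are independent and uniform on $[0,1]$. The order statistics of the $Y_i$ have means $i/(N+1)$, and their variances add up to $N/(6N+6)$. Thus $\rho_2(\omega,\zeta_N)$ has $L^2$ norm at most $2n/\sqrt6+\sqrt n$. The Cauchy--Schwarz inequality yields $\T\le15/\sqrt n$.

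For the last claim, carry out this construction on consecutive blocks of $4,4^2,4^3,\dots$ intervals. Coupling the blocks independently gives $\T\le\sum_{l\ge1}15\cdot2^{-l}=15$. Let $J$ be the number of intervals in the first $l$ blocks. The function equal to $\min(j-J,0)$ on $I_j$ shows that the integral in \eqref{eq:gap} is at least $2l$. As $l$ is arbitrary, this integral is infinite for every plan, and $W_\Phi=\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKR} S. Albeverio, Yu.\,G. Kondratiev and M. R\"ockner, \emph{Analysis and geometry on configuration spaces}, J. Funct. Anal. \textbf{154} (1998).

\bibitem{ABT} L. Ambrosio, E. Bru\`e and D. Trevisan, \emph{Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces}, Adv. Math. \textbf{339} (2018); arXiv:1712.06315.

\bibitem{BJR} G. Bouchitt\'e, C. Jimenez and M. Rajesh, \emph{A new $L^\infty$ estimate in optimal mass transport}, Proc. Amer. Math. Soc. \textbf{135} (2007).

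\bibitem{D} L. Decreusefond, \emph{Wasserstein distance on configuration space}, Potential Anal. \textbf{28} (2008); arXiv:math/0602134.

\bibitem{DJS} L. Decreusefond, A. Joulin and N. Savy, \emph{Upper bounds on Rubinstein distances on configuration spaces and applications}, Commun. Stoch. Anal. \textbf{4} (2010); arXiv:0812.3221.

\bibitem{DST} L. Decreusefond, M. Schulte and C. Th\"ale, \emph{Functional Poisson approximation in Kantorovich--Rubinstein distance with applications to U-statistics and stochastic geometry}, Ann. Probab. \textbf{44} (2016).

\bibitem{DHS} L. Dello Schiavo, R. Herry and K. Suzuki, \emph{Wasserstein geometry and Ricci curvature bounds for Poisson spaces}, arXiv:2303.00398.

\bibitem{EH} M. Erbar and M. Huesmann, \emph{Curvature bounds for configuration spaces}, Calc. Var. Partial Differential Equations \textbf{54} (2015).

\bibitem{GHP} N. Gozlan, R. Herry and G. Peccati, \emph{Transport inequalities for random point measures}, J. Funct. Anal. \textbf{281} (2021).

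\bibitem{HM} U. Haagerup and M. Musat, \emph{On the best constants in noncommutative Khintchine-type inequalities}, J. Funct. Anal. \textbf{250} (2007).

\bibitem{H} P. Haj\l asz, \emph{Sobolev spaces on an arbitrary metric space}, Potential Anal. \textbf{5} (1996).

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{L} M. Ledoux, \emph{On optimal matching of Gaussian samples}, Zap. Nauchn. Sem. POMI \textbf{457} (2017).

\bibitem{MSWW} Y. Ma, S. Shen, X. Wang and L. Wu, \emph{Transportation inequalities: from Poisson to Gibbs measures}, Bernoulli \textbf{17} (2011).

\bibitem{P} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. \textbf{24} (2018); arXiv:1104.4631.

\bibitem{RS} M. R\"ockner and A. Schied, \emph{Rademacher's theorem on configuration spaces and applications}, J. Funct. Anal. \textbf{169} (1999).

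\bibitem{St} E.\,M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Princeton University Press, 1970.

\bibitem{Stu} K.-T. Sturm, \emph{Generalized Orlicz spaces and Wasserstein distances for convex--concave scale functions}, Bull. Sci. Math. \textbf{135} (2011).

\bibitem{V} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
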